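\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{propA}{Proposition A}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem*{exB}{Example B}
\numberwithin{equation}{section}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\Vd}{\mathbb{V}_{div}}
\newcommand{\Gd}{\mathbb{G}_{div}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
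\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Uad}{\mathcal{U}_{ad}}

\title{\large\bfseries A SHORT PROOF OF THE OPTIMALITY CONDITIONS FOR POINTWISE TRACKING IN THE TWO-DIMENSIONAL CAHN-HILLIARD NAVIER-STOKES SYSTEM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the first order optimality conditions of Dharmatti and Greeshma K for two pointwise tracking problems, with and without point observations at the final time. The state solves the two-dimensional Cahn--Hilliard Navier--Stokes system with a mass source as control, a $C^4$ potential of polynomial growth, and a non-degenerate $C^2$ mobility and $C^1$ viscosity. One linear estimate and the energy inequality give well-posedness for square integrable controls, differentiability of the control to state operator, and the adjoint state, for both problems at once. Optimal controls exist in every non-empty closed convex subset of $L^2$. An example shows that they need not exist in the non-closed admissible set of the original formulation. For singular potentials, we obtain the optimality conditions at optimal states that stay away from the pure phases.
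\end{abstract}

{\small
\noindent\textbf{Keywords:} Cahn-Hilliard Navier-Stokes system, Pointwise tracking, Inverse function theorem, Transposition method

\noindent\textbf{Mathematics Subject Classification (2020):} 49J20, 49K20, 35Q35
}

\setcounter{section}{1}
\section*{Introduction}

A mixture of two fluids can seldom be observed everywhere. Usually its concentration is recorded by a few probes, and one wants to steer these readings towards given values. The cost functional then contains point values of the state, and the adjoint system is driven by Dirac measures.

Let $\Omega\subset\R^2$ be a bounded connected open set with smooth boundary, let $Q=\Omega\times(0,T)$, and fix $x_1,\dots,x_k\in\Omega$. For $\kappa\in\{0,1\}$, the problem is to minimise
\begin{align}\label{J}
\cJ(\varphi,\bu,U)&=\frac12\sum_{i=1}^k\int_0^T(\varphi(x_i,t)-\Phi^i(t))^2\,dt+\frac\kappa2\sum_{i=1}^k(\varphi(x_i,T)-\Phi^i_T)^2\nonumber\\
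&\quad+\frac12\int_Q|\bu-\bu_d|^2+\frac12\int_\Omega|\bu(T)-\bu_T|^2+\frac12\int_Q|U|^2
\end{align}
over controls $U$ in a convex set $\Uad\subset L^2(Q)$. The targets $\Phi^i\in L^2(0,T)$, $\Phi^i_T\in\R$, $\bu_d\in L^2(Q)^2$ and $\bu_T\in L^2(\Omega)^2$ are given. The phase variable $\varphi$ and the velocity $\bu$ solve the Cahn-Hilliard Navier-Stokes (CHNS) system
\begin{align}
\varphi'+\bu\cdot\nabla\varphi=\nabla\cdot(m(\varphi)\nabla\mu)+U,\qquad \mu&=-\Delta\varphi+F'(\varphi)&&\text{in }Q,\label{ch}\\
\bu'-\nabla\cdot(2\eta(\varphi)D\bu)+(\bu\cdot\nabla)\bu+\nabla\pi=\mu\nabla\varphi,\qquad\nabla\cdot\bu&=0&&\text{in }Q,\label{ns}\\
\partial_n\varphi=\partial_n\mu=0,\qquad\bu&=\mathbf 0&&\text{on }\partial\Omega\times(0,T),\label{bc}\\
\varphi(0)=\varphi_0,\qquad\bu(0)&=\bu_0&&\text{in }\Omega.\label{ic}
\end{align}
Here $D\bu$ is the symmetric gradient, $m$ the mobility and $\eta$ the viscosity. The model potential is $F(s)=(1-s^2)^2/4$.

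Pointwise tracking has been studied for elliptic equations \cite{AFO,BMV} and for stationary Navier-Stokes flow \cite{FO}. The problems with $\kappa=0$ and $\kappa=1$ were posed by S.~Dharmatti and Greeshma K \cite{DG}, who later considered a related controllability question \cite{DG2}. Their main result \cite[Theorems 3.7 and 4.6]{DG} is that an optimal control $\bar U$ satisfies
\begin{equation}\label{VI}
\int_Q(\xi+\bar U)(U-\bar U)\ge0\qquad\text{for all }U\in\Uad,
\end{equation}
where the adjoint variable $\xi$ is defined by transposition. Their proof starts from the strong solutions of K.~F.~Lam and H.~Wu \cite{LW} and from three continuous dependence estimates. It then solves the linearised system by a Galerkin scheme, estimates the system for the Taylor remainder term by term, and constructs the adjoint by smoothing the Dirac measures. For $\kappa=1$ these three steps are carried out again, with stronger norms and with $F\in C^5$ and $m\in C^3$.

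In this paper we prove the differentiability of the control to state operator, the existence and uniqueness of the adjoint state, and \eqref{VI}, for both values of $\kappa$ and every convex $\Uad$. We assume that $F\in C^4$ satisfies the growth conditions of \cite{DG}, that $m\in C^2$ and $\eta\in C^1$ lie between positive constants, and that $m'$ is bounded. We use no earlier result on the CHNS system.

The simplification comes from one observation. Measure $(\varphi,\bu)$ in $H^2\times L^2$. Then, up to coefficients depending on $\varphi$, the system has the structure of the two-dimensional Navier-Stokes equations, with $H^3\times L^4$ in the role of $L^4$. So a single Gronwall estimate, Lemma \ref{basic}, applies to the linearised system, to the difference of two solutions and, after the energy inequality, to the solution itself. The inverse function theorem gives both the state and its derivative, and the Riesz theorem gives the adjoint. No remainder system has to be estimated and no measure has to be smoothed.

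The tools are classical. Obtaining differentiability from the implicit function theorem is established practice in phase field control; see \cite{CST,ST}, and the work of G.~Peralta \cite{P1,P2} on Cahn-Hilliard-Oberbeck-Boussinesq systems, which is closest to ours in spirit. The energy estimate with a mass source follows \cite{LW}. Our duality pairing encodes the test function $\Delta^2\varphi$, which is also used in \cite{DG}. Transposing an isomorphism is the method of \cite{LM}.

Two other statements of \cite{DG} need a correction. First, the admissible set written there is not closed in $L^2(Q)$, and we show that it may contain no minimiser. We prove existence for all non-empty closed convex sets, which includes the sets that the existence proof in \cite{DG} presupposes (Remark \ref{sets}). Second, for a singular potential there may be no state at all unless the controls are restricted. In that case we prove \eqref{VI} at optimal states separated from $\pm1$, and we make no existence claim.

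Section 2 contains the linear estimate and solves the state system. Section 3 treats the two control problems, and Section 4 the singular potentials. The appendix extends the existence results to $F\in C^3$ and gives the counterexample. It is not needed for \eqref{VI}.

\section{Notations and Preliminary results}

Let $H=L^2(\Omega)$ and $V=H^1(\Omega)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2(\Omega)$ norm and inner product of scalar, vector or matrix fields. The spaces $\Gd$ and $\Vd$ are the closures in $L^2(\Omega)^2$ and $H^1(\Omega)^2$ of the smooth, compactly supported, divergence free fields. The norm of $\Vd$ is $\|\nabla\bw\|=\sqrt2\,\|D\bw\|$. For a matrix field $M\in L^2$, we define $\nabla\cdot M\in\Vd'$ by $\langle\nabla\cdot M,\bw\rangle=-(M,\nabla\bw)$. Put
\[
H^2_N=\{\psi\in H^2(\Omega):\partial_n\psi=0\},\qquad H^4_N=\{\psi\in H^4(\Omega):\partial_n\psi=\partial_n\Delta\psi=0\}.
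\]
Throughout, $y_0=(\varphi_0,\bu_0)\in H^2_N\times\Gd$. The assumptions on the coefficients are as follows.
\begin{enumerate}
\item[\textbf{[A1]}] $m\in C^2(\R)$, $\eta\in C^1(\R)$, $m'$ is bounded, and $0<m_0\le m\le m_1$, $0<\eta_0\le\eta\le\eta_1$ on $\R$.
\item[\textbf{[A2]}] $F\in C^3(\R)$ is non-negative, and for some $C_0,r\ge1$ and all $s\in\R$,
\[
s^2+|F'(s)|\le C_0(1+F(s)),\qquad |F''(s)|+|F'''(s)|\le C_0(1+|s|^r).
\]
\item[\textbf{[A3]}] $F\in C^4(\R)$.
\end{enumerate}
All of these are assumed in \cite{DG} for the optimality conditions. The bounds on $m$ and $\eta$ are written there for $|s|\le1$, but are used at all values of $\varphi$, which a regular potential does not confine to $[-1,1]$.

\subsection{The functional setting}

We write $y=(\varphi,\bu)$ and $z=(\psi,\bw)$, and set
\[
\VV=H^4_N\times\Vd,\qquad \WW=H^3(\Omega)\times(L^4(\Omega)^2\cap\Gd),\qquad \HH=H^2_N\times\Gd,\qquad \VV'=H\times\Vd'.
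\]
By elliptic regularity, $\Lambda=I+\Delta^2$ is an isomorphism from $H^4_N$ onto $H$, and we may norm $H^4_N$ by $\|\Lambda\psi\|$ and $H^2_N$ by $(\|\psi\|^2+\|\Delta\psi\|^2)^{1/2}$. The pairing
\[
[(h,\bg),z]=(h,\Lambda\psi)+\langle\bg,\bw\rangle
\]
identifies $\VV'$ with the dual of $\VV$ and extends the inner product of $\HH$. Thus $\VV\subset\HH\subset\VV'$ is a Gelfand triple. The Hilbert spaces of states and of data are
\[
\XX=L^2(0,T;\VV)\cap H^1(0,T;\VV'),\qquad \YY=L^2(0,T;\VV')\times\HH.
\]
We use the following standard facts.

\smallskip\noindent\textit{Interpolation inequalities} \cite{Tem}: Agmon's inequality gives $\|\nabla\psi\|_{L^\infty}^2\le C\|\psi\|_V\|\psi\|_{H^3}$. Ladyzhenskaya's inequality $\|\bw\|_{L^4}^2\le C\|\bw\|\|\nabla\bw\|$ and the bound $\|\psi\|_{H^3}^2\le C\|\psi\|_{H^2}\|\psi\|_{H^4}$ give
\begin{equation}\label{interp}
\|z\|_\WW^2\le C\|z\|_\HH\|z\|_\VV .
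\end{equation}

\noindent\textit{Embeddings} \cite{LM,Sim}: We have $\XX\hookrightarrow C([0,T];\HH)$ and $\frac d{dt}\|z\|_\HH^2=2[z',z]$ for $z\in\XX$. Hence $\XX\hookrightarrow L^4(0,T;\WW)$ by \eqref{interp}. By the Aubin-Lions-Simon lemma, the embedding $\XX\hookrightarrow L^2(0,T;\WW)$ and the map $\XX\ni z\mapsto\psi\in C(\bar Q)$ are compact.

\smallskip\noindent\textit{Lions' theorem} \cite[Theorem 10.9]{Bre}: If the linear operators $\cA(t):\VV\to\VV'$ are weakly measurable in $t$, uniformly bounded and uniformly coercive, then $z\mapsto(z'+\cA z,z(0))$ is an isomorphism from $\XX$ onto $\YY$.

\smallskip\noindent\textit{Method of continuity} \cite[Theorem 5.2]{GT}: Let $L_s=(1-s)L_0+sL_1$ be bounded linear operators between Banach spaces, with $\|z\|\le C\|L_sz\|$ for all $z$ and all $s\in[0,1]$. If $L_0$ is onto, so is $L_1$.

\subsection{The linear estimate}

For measurable $a,b$ on $Q$ with $m_0\le a\le m_1$ and $\eta_0\le b\le\eta_1$, let
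\[
\cA_{a,b}z=\big(a\Lambda\psi,\,-\nabla\cdot(2bD\bw)\big).
\]
Then $\|\cA_{a,b}z\|_{\VV'}\le C\|z\|_\VV$ and $[\cA_{a,b}z,z]\ge\alpha\|z\|_\VV^2$, where $\alpha=\min\{m_0,\eta_0\}$. No derivative of $a$ or $b$ is involved.

\begin{lemma}\label{basic}
Let $f,\gamma\in L^2(0,T)$ be non-negative, and let $z\in\XX$ satisfy
\[
\|z'+\cA_{a,b}z\|_{\VV'}\le f+\gamma\|z\|_\HH+\gamma^{1/2}\|z\|_\WW\qquad\text{a.e. in }(0,T).
\]
Then $\|z\|_\XX\le C(\|f\|_{L^2(0,T)}+\|z(0)\|_\HH)$, where $C$ depends only on $\Omega,T,m_0,m_1,\eta_0,\eta_1$ and an upper bound for $\|\gamma\|_{L^2(0,T)}$.
\end{lemma}

\begin{proof}
By \eqref{interp} and Young's inequality,
\begin{equation}\label{young}
\|z'+\cA_{a,b}z\|_{\VV'}\le f+C\gamma\|z\|_\HH+\tfrac\alpha2\|z\|_\VV .
\end{equation}
Pairing $z'+\cA_{a,b}z$ with $z$ gives
\[
\tfrac12\tfrac d{dt}\|z\|_\HH^2+\tfrac\alpha2\|z\|_\VV^2\le(f+C\gamma\|z\|_\HH)\|z\|_\VV\le\tfrac\alpha4\|z\|_\VV^2+Cf^2+C\gamma^2\|z\|_\HH^2 .
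\]
Gronwall's lemma bounds $z$ in $L^\infty(0,T;\HH)\cap L^2(0,T;\VV)$, and then \eqref{young} bounds $z'$ in $L^2(0,T;\VV')$.
\end{proof}

\subsection{Well-posedness of the state system}

Put $\beta=mF''$ and $\cA_\varphi=\cA_{m(\varphi),\eta(\varphi)}$. We have
\[
m(\varphi)\nabla\mu=-m(\varphi)\nabla\Delta\varphi+\beta(\varphi)\nabla\varphi,\qquad
\mu\nabla\varphi=\nabla\big(F(\varphi)+\tfrac12|\nabla\varphi|^2\big)-\nabla\cdot(\nabla\varphi\otimes\nabla\varphi).
\]
By the first identity, the conditions \eqref{bc} are those built into $\VV$. Gradients vanish in $\Vd'$, so \eqref{ch}--\eqref{ns} take the form
\[
\cP(y):=y'+\cA_\varphi y+\cN(y)=(U,\mathbf 0),
\]
where
\begin{equation}\label{N}
\cN(y)=\begin{pmatrix}
m'(\varphi)\nabla\varphi\cdot\nabla\Delta\varphi+\bu\cdot\nabla\varphi-\beta'(\varphi)|\nabla\varphi|^2-\beta(\varphi)\Delta\varphi-m(\varphi)\varphi\\[2pt]
\nabla\cdot(\bu\otimes\bu+\nabla\varphi\otimes\nabla\varphi)
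\end{pmatrix}.
\end{equation}
Let $\cG(y)=(\cP(y),y(0))$. By a \emph{solution} of \eqref{ch}--\eqref{ic} we mean $y\in\XX$ with $\cG(y)=((U,\mathbf 0),y_0)$.

Up to the bounded operator $\nabla\cdot:L^2\to\Vd'$, every term of $\cA_\varphi y+\cN(y)$ is a product
\begin{equation}\label{prod}
c(\varphi)\,q(y),\qquad c\in\{1,m,m',\eta,\beta,\beta'\}.
\end{equation}
In $\cA_\varphi y$, the map $q:\VV\to L^2(\Omega)$ is bounded and linear. In $\cN(y)$, the map $q:\WW\to L^2(\Omega)$ is either bounded and linear, or quadratic, that is, the diagonal of a bounded bilinear map. This holds because the norm of $\WW$ controls $\|\nabla\varphi\|_{L^\infty}$, $\|\nabla\Delta\varphi\|$ and $\|\bu\|_{L^4}$. Since $\XX\hookrightarrow L^4(0,T;\WW)$, each $q$ is a bounded linear or quadratic map from $\XX$ to $L^2(Q)$. In particular, $\cG$ maps $\XX$ into $\YY$.

\begin{lemma}\label{diffeo}
Assume \textbf{\emph{[A1]}} and \textbf{\emph{[A3]}}. Then $\cG$ is a $C^1$ diffeomorphism of $\XX$ onto an open subset of $\YY$.
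\end{lemma}

\begin{proof}
Each $c$ in \eqref{prod} is $C^1$ on $\R$, so $\varphi\mapsto c(\varphi)$ is $C^1$ on $C(\bar Q)$. Multiplication $C(\bar Q)\times L^2(Q)\to L^2(Q)$ is bounded and bilinear. Hence $\cG$ is $C^1$, and
\[
\cP'(y)z=z'+\cA_\varphi z+\cB_yz .
\]
Here $\cB_yz$ collects the terms $c'(\varphi)\psi\,q(y)$ from all the products, and the terms $c(\varphi)\,q'(y)z$ from those in $\cN$.

Let $\|y\|_\XX\le R$. Then $c(\varphi)$ and $c'(\varphi)$ are bounded by some $C_R$, and $\|y\|_\WW^2\le C_R\|y\|_\VV$ by \eqref{interp}. So the $L^2(\Omega)$ norm of a term of the first kind is at most $C_R\|y\|_\VV\|\psi\|_{L^\infty}$, and that of a term of the second kind is at most $C_R(1+\|y\|_\WW)\|z\|_\WW$. As $\|\psi\|_{L^\infty}\le C\|z\|_\HH$, we obtain
\begin{equation}\label{B}
\|\cB_yz\|_{\VV'}\le\gamma\|z\|_\HH+\gamma^{1/2}\|z\|_\WW,\qquad\gamma=C_R(1+\|y\|_\VV)\in L^2(0,T).
\end{equation}
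By Lemma \ref{basic}, the operators $L_sz=(z'+\cA_\varphi z+s\cB_yz,\,z(0))$ satisfy $\|z\|_\XX\le C\|L_sz\|_\YY$ uniformly for $s\in[0,1]$. By Lions' theorem $L_0$ is onto. Therefore $L_1=\cG'(y)$ is an isomorphism, and by the inverse function theorem $\cG$ is a local $C^1$ diffeomorphism.

It remains to show that $\cG$ is injective. Suppose $\cG(y_1)=\cG(y_2)$, and put $z=y_1-y_2$ and $y^s=y_2+sz$. Then $z(0)=0$ and
\[
0=\int_0^1\cP'(y^s)z\,ds=z'+\cA_{a,b}z+\int_0^1\cB_{y^s}z\,ds,\qquad a=\int_0^1m(\varphi^s)\,ds,\quad b=\int_0^1\eta(\varphi^s)\,ds .
\]
The average of $\cB_{y^s}z$ obeys \eqref{B} with $\gamma=C(1+\|y_1\|_\VV+\|y_2\|_\VV)$. Lemma \ref{basic} with $f=0$ gives $z=0$.
\end{proof}

\begin{lemma}\label{weak}
Assume \textbf{\emph{[A1]}} and \textbf{\emph{[A2]}}. If $y_n\rightharpoonup y$ in $\XX$, then $\cG(y_n)\rightharpoonup\cG(y)$ in $\YY$.
\end{lemma}

\begin{proof}
By compactness, $c(\varphi_n)\to c(\varphi)$ uniformly and $y_n\to y$ in $L^2(0,T;\WW)$. If $q$ is quadratic, then $q(y_n)$ converges to $q(y)$ in $L^1(0,T;L^2(\Omega))$ and is bounded in $L^2(Q)$. Thus $q(y_n)\rightharpoonup q(y)$ in $L^2(Q)$, as is also the case for linear $q$. So every product \eqref{prod} converges weakly in $L^2(Q)$. The terms $y'$ and $y(0)$ are linear and continuous.
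\end{proof}

\begin{lemma}\label{bound}
Assume \textbf{\emph{[A1]}} and \textbf{\emph{[A2]}}. If $\|U\|_{L^2(Q)}+\|y_0\|_\HH\le R$, then every solution satisfies $\|y\|_\XX\le C_R$. The constant depends on $F$ only through $C_0$, $r$ and an upper bound for $\int_\Omega F(\varphi_0)$.
\end{lemma}

\begin{proof}
Let $E=\frac12\|\nabla\varphi\|^2+\int_\Omega F(\varphi)+\frac12\|\bu\|^2$. Since $y\in\XX$, the function $E$ is absolutely continuous, with $E'=(\varphi',\mu)+\langle\bu',\bu\rangle$. We test \eqref{ch} with $\mu$ and \eqref{ns} with $\bu$. The coupling terms cancel. Moreover $|\int_\Omega\mu|=|\int_\Omega F'(\varphi)|\le C(1+E)$ by \textbf{[A2]}, so Poincar\'e's inequality gives
\[
E'+m_0\|\nabla\mu\|^2+\eta_0\|\nabla\bu\|^2\le(U,\mu)\le C\|U\|\big(\|\nabla\mu\|+1+E\big).
\]
By Young's inequality, Gronwall's lemma and $\|\varphi\|^2\le C(1+E)$,
\begin{equation}\label{energy}
\sup_{[0,T]}\big(\|\varphi\|_V+\|\bu\|\big)+\|\nabla\mu\|_{L^2(Q)}+\|\nabla\bu\|_{L^2(Q)}\le C_R .
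\end{equation}
The functions $F''$, $\beta$ and $\beta'$ grow polynomially, and $V\hookrightarrow L^p(\Omega)$ for all $p<\infty$. Hence $F''(\varphi)$, $\beta(\varphi)$ and $\beta'(\varphi)$ are bounded by $C_R$ in $L^\infty(0,T;L^4(\Omega))$. Agmon's inequality, the elliptic estimate $\|\varphi\|_{H^3}\le C(\|\varphi\|+\|\nabla\Delta\varphi\|)$ and the identity $\nabla\Delta\varphi=F''(\varphi)\nabla\varphi-\nabla\mu$ now give
\[
\|\nabla\varphi\|_{L^\infty}^2\le C_R(1+\|\nabla\Delta\varphi\|)\le C_R(1+\|\nabla\mu\|+\|\nabla\varphi\|_{L^\infty}).
\]
So $\|\nabla\varphi\|_{L^\infty}^2\le C_R(1+\|\nabla\mu\|)$. Also $\|\bu\|_{L^4}^2\le C_R\|\nabla\bu\|$.

We apply H\"older's inequality to \eqref{N}, bounding the two terms that contain the potential by $\|\beta'(\varphi)\|\|\nabla\varphi\|_{L^\infty}^2$ and $\|\beta(\varphi)\|_{L^4}\|\Delta\varphi\|_{L^4}$. This yields
\[
\|\cN(y)\|_{\VV'}\le C_R\big(1+\|\nabla\varphi\|_{L^\infty}+\|\bu\|_{L^4}\big)\|y\|_\WW\le\gamma^{1/2}\|y\|_\WW,\qquad\gamma=C_R(1+\|\nabla\mu\|+\|\nabla\bu\|).
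\]
By \eqref{energy}, $\|\gamma\|_{L^2(0,T)}\le C_R$. Lemma \ref{basic} with $z=y$ and $f=\|U\|$ completes the proof.
\end{proof}

\begin{prop}[Existence and uniqueness of the state]\label{wp}
Assume \textbf{\emph{[A1]--[A3]}}. For every $U\in L^2(Q)$, the system \eqref{ch}--\eqref{ic} has exactly one solution $\cS(U)\in\XX$.
\end{prop}

\begin{proof}
Let $I$ be the set of $s\in[0,1]$ with $((sU,\mathbf 0),sy_0)\in\cG(\XX)$. It contains $0$, because $\cG(0)=0$, and it is open in $[0,1]$ by Lemma \ref{diffeo}. Suppose $I\ni s_n\to s$. By Lemma \ref{bound} the corresponding solutions have a weakly convergent subsequence, and by Lemma \ref{weak} its limit shows that $s\in I$. Hence $I=[0,1]$. The solution is unique since $\cG$ is injective.
\end{proof}

\begin{remark}
The strong solutions used in \cite[Proposition 2.2]{DG} belong to $\XX$. In particular their initial values lie in $\HH$, and by uniqueness they coincide with $\cS(U)$. We do not need their additional regularity.
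\end{remark}

\section{Pointwise and Terminal Time Tracking Optimal Control}

In this section \textbf{[A1]--[A3]} hold and $\kappa\in\{0,1\}$. We put $j(U)=\cJ(\cS(U),U)$ and consider
\[
\min_{U\in\Uad}j(U).\tag*{\textbf{[OCP]}}
\]
The maps $y\mapsto\varphi\in C(\bar Q)$ and $y\mapsto\bu\in C([0,T];\Gd)$ are bounded and linear on $\XX$. So, for either value of $\kappa$, the cost $\cJ$ is a continuous convex quadratic functional on $\XX\times L^2(Q)$. It is therefore smooth and weakly lower semicontinuous.

\subsection{Existence of an optimal control}

\begin{theorem}[Existence of an optimal control]\label{exist}
If $\Uad\subset L^2(Q)$ is non-empty, closed and convex, then \textbf{\emph{[OCP]}} has a solution.
\end{theorem}

\begin{proof}
A minimising sequence $(U_n)$ is bounded, since $j(U)\ge\frac12\|U\|_{L^2(Q)}^2$. By Lemma \ref{bound} we may assume that $U_n\rightharpoonup\bar U\in\Uad$ and $\cS(U_n)\rightharpoonup\bar y$ in $\XX$. Lemma \ref{weak} gives $\bar y=\cS(\bar U)$, and so $j(\bar U)\le\liminf j(U_n)$.
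\end{proof}

\begin{remark}\label{sets}
The admissible set written in \cite{DG} is
\begin{equation}\label{literal}
\{U\in L^2(0,T;V\cap L^\infty(\Omega)):U_1\le U\le U_2\text{ a.e. in }Q\},\qquad U_1,U_2\in L^\infty(Q).
\end{equation}
The existence proof there treats it as closed and bounded in $L^2(0,T;V)$. A convex set with these two properties is weakly compact, hence closed in $L^2(Q)$, and Theorem \ref{exist} applies to it. The theorem also applies to the box $\{U\in L^2(Q):U_1\le U\le U_2\}$ and to the $L^2(Q)$ closure of \eqref{literal}, when they are non-empty. However, pointwise bounds do not control $\nabla U$, and Example B in the appendix shows that \eqref{literal} itself may contain no minimiser. The optimality conditions below need only convexity, so they hold for \eqref{literal} as it stands.
\end{remark}

\subsection{Differentiability of the control to state operator}

Fix $\bar U\in L^2(Q)$, and let $\bar y=(\bar\varphi,\bar\bu)=\cS(\bar U)$ have chemical potential $\bar\mu$. Written out, the equation $\cG'(\bar y)z=((h,\bg),0)$ is the linearised system
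\begin{align}
\psi'+\bar\bu\cdot\nabla\psi+\bw\cdot\nabla\bar\varphi-\nabla\cdot\big(m(\bar\varphi)\nabla(-\Delta\psi+F''(\bar\varphi)\psi)+m'(\bar\varphi)\psi\nabla\bar\mu\big)&=h,\label{lin1}\\
\bw'+(\bar\bu\cdot\nabla)\bw+(\bw\cdot\nabla)\bar\bu-\nabla\cdot\big(2\eta(\bar\varphi)D\bw+2\eta'(\bar\varphi)\psi D\bar\bu\big)+\Delta\bar\varphi\nabla\psi+\Delta\psi\nabla\bar\varphi&=\bg,\label{lin2}
\end{align}
with $z(0)=0$. The second equation holds in $\Vd'$, and the boundary conditions are those of $\VV$.

\begin{theorem}\label{diff}
For every $(h,\bg)\in L^2(0,T;\VV')$, the system \eqref{lin1}--\eqref{lin2} has a unique solution $z_{h,\bg}\in\XX$ with zero initial value, and $(h,\bg)\mapsto z_{h,\bg}$ is bounded and linear. The map $\cS:L^2(Q)\to\XX$ is continuously Fr\'echet differentiable, with $\cS'(\bar U)h=z_{h,\mathbf 0}$.
\end{theorem}

\begin{proof}
This follows from Lemma \ref{diffeo}, since $\cS(U)=\cG^{-1}((U,\mathbf 0),y_0)$ and $z_{h,\bg}=\cG'(\bar y)^{-1}((h,\bg),0)$.
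\end{proof}

The control space of \cite{DG} embeds continuously in $L^2(Q)$, and $\XX$ embeds continuously in both state spaces used there. So Theorem \ref{diff} contains \cite[Theorems 3.3 and 4.3]{DG}.

\subsection{First order necessary optimality condition}

The derivative of $\cJ$ with respect to the state at $\bar y$ is the bounded linear functional on $\XX$ given by
\begin{align*}
\ell(z)&=\sum_{i=1}^k\int_0^T(\bar\varphi(x_i,t)-\Phi^i(t))\psi(x_i,t)\,dt+\kappa\sum_{i=1}^k(\bar\varphi(x_i,T)-\Phi^i_T)\psi(x_i,T)\\
&\quad+\int_Q(\bar\bu-\bu_d)\cdot\bw+\int_\Omega(\bar\bu(T)-\bu_T)\cdot\bw(T).
\end{align*}

\begin{theorem}\label{foc}
If $\Uad\subset L^2(Q)$ is convex and $\bar U$ solves \textbf{\emph{[OCP]}}, then
\[
\ell(z_{U-\bar U,\mathbf 0})+\int_Q\bar U(U-\bar U)\ge0\qquad\text{for all }U\in\Uad .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{diff} and the chain rule, the left side is the derivative at $s=0$ of $j(\bar U+s(U-\bar U))$. On $[0,1]$ this function is smallest at $s=0$.
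\end{proof}

\subsection{Characterisation of an optimal control}

The adjoint system is the transpose of \eqref{lin1}--\eqref{lin2} with right-hand side $\ell$. Thus its first component $\xi$ has the source $\sum_i(\bar\varphi(x_i,t)-\Phi^i(t))\delta_{x_i}$ and the terminal value $\kappa\sum_i(\bar\varphi(x_i,T)-\Phi_T^i)\delta_{x_i}$, in the following sense.

\begin{definition}[Adjoint state by transposition]
A pair $(\xi,\bv)\in L^2(Q)\times L^2(0,T;\Vd)$ is an adjoint state for $\bar U$ if
\begin{equation}\label{transp}
\int_Q\xi h+\int_0^T\langle\bg,\bv\rangle\,dt=\ell(z_{h,\bg})\qquad\text{for all }(h,\bg)\in L^2(Q)\times L^2(0,T;\Vd').
\end{equation}
\end{definition}

For $\bg=\mathbf 0$ this is the identity required in \cite[Definitions 3.1 and 4.1]{DG}. Allowing $\bg\neq\mathbf 0$ determines $\bv$ as well.

\begin{theorem}[Adjoint state and variational inequality]\label{main}
Assume \textbf{\emph{[A1]--[A3]}} and let $\kappa\in\{0,1\}$. Every $\bar U\in L^2(Q)$ has a unique adjoint state $(\xi,\bv)$. If $\Uad\subset L^2(Q)$ is convex and $\bar U$ solves \textbf{\emph{[OCP]}}, then
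\[
\int_Q(\xi+\bar U)(U-\bar U)\ge0\qquad\text{for all }U\in\Uad .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{diff}, $(h,\bg)\mapsto\ell(z_{h,\bg})$ is a bounded linear functional on $L^2(Q)\times L^2(0,T;\Vd')$. By the Riesz theorem it is represented by a unique $(\xi,\bv)\in L^2(Q)\times L^2(0,T;\Vd)$, which is \eqref{transp}. Now take $h=U-\bar U$ and $\bg=\mathbf 0$, and apply Theorem \ref{foc}.
\end{proof}

\section{Local CHNS system with a singular potential}

The growth conditions on $F$ were used only in Lemma \ref{bound}. The rest of the argument therefore applies to potentials on $(-1,1)$, such as the logarithmic one, near any state that is separated from $\pm1$. Separation is also the basis of the argument sketched in \cite[Section 5]{DG}. Let
\[
\XX_*=\{y\in\XX:\max_{\bar Q}|\varphi|<1\},
\]
and let $\mathcal U_*$ be the set of $U\in L^2(Q)$ for which \eqref{ch}--\eqref{ic} has a solution in $\XX_*$.

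\begin{theorem}
Assume \textbf{\emph{[A1]}} and $F\in C^4(-1,1)$. Then $\mathcal U_*$ is open, each $U\in\mathcal U_*$ has a unique solution $\cS(U)$ in $\XX_*$ and a unique adjoint state, and $\cS:\mathcal U_*\to\XX$ is $C^1$. If $\Uad$ is convex and $\bar U$ minimises $j$ over $\Uad\cap\mathcal U_*$, then \eqref{VI} holds.
\end{theorem}

\begin{proof}
The set $\XX_*$ is open and convex. Near any of its points, and along any segment in it, $\varphi$ takes values in a compact subset of $(-1,1)$. So the proof of Lemma \ref{diffeo} shows that $\cG$ is a $C^1$ diffeomorphism of $\XX_*$ onto an open subset of $\YY$. The proofs of Theorems \ref{diff}--\ref{main} now apply, because $\bar U+s(U-\bar U)\in\Uad\cap\mathcal U_*$ for small $s\ge0$.
\end{proof}

\begin{remark}
The existence statement \cite[Theorem 5.1]{DG} needs a further restriction on the controls. Indeed, \eqref{ch} and \eqref{bc} give $\frac d{dt}\int_\Omega\varphi=\int_\Omega U$. If $U_1\ge3/T$, every control in \eqref{literal} would raise the mean of $\varphi$ by at least $3$, which is impossible when $|\varphi|\le1$.
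\end{remark}

\subsubsection*{Concluding Remarks}

The optimality conditions use only that the cost is differentiable on $\XX\times L^2(Q)$. This is why observations at the final time require no extra work and no extra smoothness of $F$ or $m$. We have not studied which bounds $U_1,U_2$ force a minimiser over the box to lie in $L^2(0,T;V)$, nor which controls produce separated states for a singular potential.

\section*{Appendix}

In \cite{DG} the existence of an optimal control is stated for $F\in C^3$. Our existence results hold in that generality too. The uniqueness part uses a logarithmic Gronwall argument, in the spirit of \cite{GMT}.

\begin{propA}
Proposition \ref{wp} and Theorem \ref{exist} hold without \textbf{\emph{[A3]}}.
\end{propA}

\begin{proof}
Let $F_n$ be the convolution of $F$ with an even, non-negative mollifier supported in $[-1/n,1/n]$. These potentials are smooth, satisfy \textbf{[A2]} with constants independent of $n$, and converge to $F$ in $C^3_{loc}(\R)$. The corresponding solutions $y_n$ are bounded in $\XX$ by Lemma \ref{bound}. Since $mF_n''\to\beta$ in $C^1_{loc}(\R)$, the proof of Lemma \ref{weak} shows that any weak limit point of $(y_n)$ is a solution for $F$.

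For uniqueness, let $(\psi,\bw)=y_1-y_2$ be the difference of two solutions. Then $\int_\Omega\psi=0$ and
\[
\psi'+\nabla\cdot\big(m(\varphi_1)\nabla\Delta\psi+\mathbf r\big)=0,\qquad \bw'-\nabla\cdot\big(2\eta(\varphi_1)D\bw+M\big)=\mathbf 0,
\]
where the first flux has zero normal component and
\begin{align*}
\mathbf r&=(m(\varphi_1)-m(\varphi_2))\nabla\Delta\varphi_2-\beta(\varphi_1)\nabla\psi-(\beta(\varphi_1)-\beta(\varphi_2))\nabla\varphi_2+\varphi_1\bw+\psi\bu_2,\\
M&=2(\eta(\varphi_1)-\eta(\varphi_2))D\bu_2-\bu_1\otimes\bw-\bw\otimes\bu_2-\nabla\varphi_1\otimes\nabla\psi-\nabla\psi\otimes\nabla\varphi_2 .
\end{align*}
Put $Y=\|\nabla\psi\|^2+\|\bw\|^2$ and $\gamma=C(1+\|y_1\|_\VV+\|y_2\|_\VV)\in L^2(0,T)$. As $m$, $\eta$ and $\beta$ are locally Lipschitz,
\[
\|\mathbf r\|+\|M\|\le\gamma\big(\|\psi\|_{L^\infty}+Y^{1/2}\big)+\gamma^{1/2}\|\bw\|_{L^4}.
\]
Testing with $-\Delta\psi$ and $\bw$, and using the inequalities of Ladyzhenskaya and Young, we get $Y'\le C\gamma^2(Y+\|\psi\|_{L^\infty}^2)$. The Brezis-Gallou\"et inequality \cite{BG} states that
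\[
\|\psi\|_{L^\infty}^2\le C\|\psi\|_V^2\log\big(e+\|\psi\|_{H^2}/\|\psi\|_V\big).
\]
Here $\|\psi\|_{H^2}$ is bounded in time and $\|\psi\|_V^2\le CY$. Hence $Y'\le C\gamma^2\,Y\log(e+1/Y)$, with the right side read as $0$ where $Y=0$. Since $Y(0)=0$, $\gamma^2\in L^1(0,T)$ and $\int_0^1ds/(s\log(e+1/s))=\infty$, Osgood's lemma gives $Y=0$.

The proof of Theorem \ref{exist} is unchanged, as Lemmas \ref{weak} and \ref{bound} do not use \textbf{[A3]}.
\end{proof}

\begin{exB}[No minimiser in the set \eqref{literal}]
Let $\Omega$ be the unit disc, $k=1$, $x_1=0$, $m=\eta=1$, $F(s)=(1-s^2)^2/4$ and $y_0=0$. Let $\omega$ be the disc of radius $1/4$ centred at $(1/2,0)$, and put $U_*=\mathbf 1_\omega-\mathbf 1_{-\omega}$. Take $U_1=U_2=U_*$ on $\omega\cup(-\omega)$, and $U_1=-1$, $U_2=1$ elsewhere.

The system is invariant under $(\varphi,\bu,U)(x,t)\mapsto-(\varphi,\bu,U)(-x,t)$, and this map fixes $U_*$. By uniqueness, $(\varphi_*,\bu_*)=\cS(U_*)$ satisfies $\varphi_*(0,t)=0$. Choose the targets $\Phi^1=0$, $\Phi^1_T=0$, $\bu_d=\bu_*$ and $\bu_T=\bu_*(T)$. For either value of $\kappa$, and every $U\ne U_*$ with $U_1\le U\le U_2$,
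\[
j(U)\ge\tfrac12\|U\|_{L^2(Q)}^2>\tfrac12\|U_*\|_{L^2(Q)}^2=j(U_*).
\]
Now $j$ is continuous, and $U_*$ is an $L^2(Q)$ limit of smooth functions lying between $U_1$ and $U_2$. So the set \eqref{literal} is non-empty and the infimum of $j$ over it is $j(U_*)$. This infimum is not attained, because $U_*\notin L^2(0,T;V)$.
\end{exB}

\end{document}
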